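# Private Federated Learning with Few Client Participations: A Primal-dual Cutting Method for Non-smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex, non-smooth federated learning with differential privacy (DP) and an untrusted server. There are $N$ clients with $m$ records each. In each of $T$ rounds a random fraction $p=K/N$ of them participates, and each participant evaluates $Q$ subgradients. Li, Wang, Chang and Chi obtained the rate $O(1/\sqrt{pTQ})$ for this problem. We propose a primal-dual cutting method that is $(\epsilon,\delta)$-DP over the whole run. In dimension $d$, once $T\ge\tilde O(d+N/K)$, its error is

$$\tilde O\Big(\frac1{\sqrt{KTQ}}+\frac{\sqrt d}{KT}+\frac{\sqrt d}{\epsilon m\sqrt N}+\frac{\sqrt d}{\epsilon Q\sqrt{KT}}\Big).$$

The first term improves the earlier rate by a factor $\sqrt N$, and it disappears after polylogarithmically many passes over the data. The optimal private error $\tilde O(\sqrt d/(\epsilon m\sqrt N))$ is reached with $\tilde O(1+Kd/N+\epsilon m/\sqrt N)$ participations per client. This number is polylogarithmic when $N\ge\max\{Kd,\epsilon^2m^2\}$. Lower bounds show that the third term is unavoidable, and that the second is unavoidable with one query point per participation.

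## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model on data held by many clients. Three constraints shape the problem: $(i)$ communication is expensive; $(ii)$ only some clients are available in a round, which is called partial client participation (PCP); and $(iii)$ every upload may leak information, including to the PS.

Li et al. [1] treated all three for convex, non-smooth objectives. Their Theorem 2 bounds the error per client by a leading term of order $1/\sqrt{pTQ}$, plus terms of order $1/(pT)$. At a fixed participation rate $p$, this bound does not improve as clients are added. Their privacy loss also grows with $Q$.

This paper asks how often a client must participate before the best private accuracy is reached. In a large network, the answer is a polylogarithmic number of times.

### A. Related works

Lowy and Razaviyayn [2] identified the optimal population risk with an untrusted PS as $\tilde\Theta(1/\sqrt{Nm}+\alpha_\star)$, where
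$$\alpha_\star=\frac{\sqrt d}{\epsilon m\sqrt N}.$$
Gao et al. [3] attained it for heterogeneous data and non-smooth losses under full participation. Under PCP, the bounds of [2], [3] lose a factor $\sqrt{N/K}$. Reshef and Levy [4] removed this factor for smooth losses, using one record per participation. Salgia et al. [5] used Vaidya's cutting-plane method, with full participation and an isotropic sub-Gaussian assumption on the gradient noise. Table I compares these results.

Without privacy, Palenzuela et al. [6] reach error $\alpha$ in $O(1/\alpha)$ rounds with $O(1/\alpha^2)$ subgradient calls. Woodworth and Srebro [7] showed that, in high dimension, about $N+\sqrt N/\alpha$ proximal queries to the clients are needed. At $\alpha=\alpha_\star$, this is about $\epsilon m/\sqrt d$ participations per client. Our result can go below this count when $d\ll N$.

**Table I.** Participations per client used to reach error $\tilde O(\alpha_\star)$. Logarithms are omitted, and $d\ge\epsilon^2m$, so that privacy dominates the statistical error.

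| Method | Loss | Reaches $\alpha_\star$ under PCP | Participations |
|---|---|---|---|
| Li et al. [1] | non-smooth | not shown | – |
| Gao et al. [3] | non-smooth | shown for $K=N$ | $\epsilon m\sqrt{N/d}$ |
| Reshef and Levy [4] | smooth | yes | $m$ |
| Salgia et al. [5] | non-smooth | shown for $K=N$ | $d$ |
| This paper | non-smooth | yes | $1+Kd/N+\epsilon m/\sqrt N$ |

Several ingredients come from earlier work. The primal step softens the center-of-gravity method [8] through continuous exponential weights [9]. Adding curvature to a linearized loss is an idea of [10], and regularizing a Gibbs measure by a Gaussian is used in [11]. The dual variables form an accuracy certificate [12], stored record by record as in MISO [13]. The use of non-negative residuals follows Carmon, Livni and Yehudayoff [14], and Lemma 4 is their argument.

### B. Contributions

- We give an algorithm whose cuts are weighted by their own size. This lets it use $K$ noisy uploads in parallel, with no control over which clients appear.
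- We prove the rate stated in the abstract, with high probability and for arbitrary heterogeneity (Theorem 2). Its optimal privacy term holds at every participation level.
- We prove lower bounds (Theorem 3). For $Kd\le N$, they identify $N\approx\epsilon^2m^2$ as the threshold for polylogarithmic participation, even when clients may query polynomially many points.

**Synopsis:** Section II states the problem. Section III gives the algorithm and its privacy guarantee. Section IV gives the convergence result, and Section V the lower bounds. Section VI concludes, and the appendices contain the proofs.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$, and $z_\pm=\max\{\pm z,0\}$. The letters $C$ and $c_0$ denote positive absolute constants. The notation $\tilde O$ and $\tilde\Omega$ hides logarithmic factors.

## II. Problem Statement and Preliminaries

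### A. Federated Learning

Client $i$ holds records $\zeta_{i1},\dots,\zeta_{im}$. The problem is
$$F^\star=\min_{x\in\mathcal X}F(x),\qquad F(x)=\frac1{Nm}\sum_{i=1}^N\sum_{l=1}^m f(x;\zeta_{il})+R(x).$$
This is the objective of [1] divided by $N$, with $R$ the average of the regularizers.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with non-empty interior and diameter at most $D$. Each $f(\cdot;\zeta)$ is convex and $G$-Lipschitz on $\mathbb R^d$. The regularizer $R$ is closed, convex and known to the PS, and $|R|\le G_R$ on $\mathcal X$.

**Assumption 2.** The cohorts $\mathcal S_1,\dots,\mathcal S_T$ are independent, uniformly random $K$-subsets of the clients.

We write $\nabla f$ and $\nabla R$ for fixed choices of subgradients. The local budget is an integer $1\le Q\le m$.

### B. Preliminaries of Log-concave Measures

We use two standard facts.

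**(F1)** If $Y$ is real and log-concave with mean $0$ and variance $1$, then its density is at most $1$ and $\Pr(|Y|>t)\le e^{1-t}$ [15, Lemmas 5.5 and 5.7]. In particular, $\mathbb E|Y|\ge1/4$.

**(F2)** A density on $\mathcal X$ proportional to $\exp(-d\|x-x_0\|^2/2+\text{concave})$ has covariance at most $I/d$ [16].

### C. Differential Privacy

Two laws are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times the probability that the other does, plus $\delta$.

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if, for every sequence of cohorts, replacing one record leaves the law of the entire view of the PS $(\epsilon,\delta)$-close.

We use Theorems 3.22 and 3.20 of [17].

**(F3)** For $\epsilon_0<1$, two Gaussians with covariance $\sigma^2I$ and means within distance $s$ are $(\epsilon_0,\delta_0)$-close if $\sigma\ge s\sqrt{2\ln(1.25/\delta_0)}/\epsilon_0$.

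**(F4)** If $k$ adaptive steps have $(\epsilon_1,\delta_1)$-close conditional laws, then for every $\delta'>0$ their joint laws are $\big(\epsilon_1\sqrt{2k\ln(1/\delta')}+k\epsilon_1(e^{\epsilon_1}-1),\ k\delta_1+\delta'\big)$-close.

## III. Federated Primal-dual Cutting Algorithm with DP

### A. Proposed Algorithm

Rescale so that $G=D=1$, which replaces $G_R$ by $G_R/(GD)$. Fix $\epsilon\in(0,1]$, $\delta\in(0,1)$ and a failure probability $\beta\in(0,1)$. Put
$$\Lambda=\Big\lceil\ln\frac{10(1+G_R)KTQ}{\beta\delta}\Big\rceil,\qquad c=\frac1{50},\qquad\eta=\frac c{400},\qquad\varphi(z)=z-c|z|.$$

The run has $P$ phases. Each phase has $J$ stages, and each stage has $h$ rounds, where
$$P=9\Lambda,\qquad J=\Big\lceil\frac{768\,d\Lambda}{c^2\eta}\Big\rceil,\qquad h=\Big\lfloor\frac T{PJ}\Big\rfloor,\qquad B=Kh.$$
We assume throughout that
$$T\ge\max\{PJ,\ 54\Lambda^2N/K\}.\tag{1}$$
This holds when $T\ge C\Lambda^2(d+N/K)$.

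Each client works with $n$ of its records and samples them at rate $q$, where
$$n=\min\Big\{m,\Big\lfloor\frac{pTQ}{54\Lambda^2}\Big\rfloor\Big\},\qquad q=\frac Qn,\qquad\mu=Jhpq.$$
By (1), $q\le1$ and $\mu\ge3\Lambda$. With $\sigma$ given in (4), the target accuracy of phase $k$ is
$$w_k=\max\{(7/8)^{k-1},w_\star\},\qquad w_\star=\frac{16\Lambda}{c^3B\sqrt d}+\frac{24P\sigma}{c\sqrt B}.\tag{2}$$

**Algorithm 1.**

1. Each client draws a uniformly random *working set* of $n$ records. A working record $a$ has loss $f_a$ and dual variable $\lambda_a=0$. The PS sets $\lambda_0=0$ and fixes $x_0\in\mathcal X$.
2. For $k=1,\dots,P$, set $\tau=96w_k/c$ and $\pi_1\propto\exp(-d\|x-x_0\|^2/2)$ on $\mathcal X$. Run steps 3–5 for $j=1,\dots,J$, and then run step 6.
3. Let $\pi_j$ have mean $\bar m$ and covariance $\Sigma$. The PS picks $x_j\in\operatorname{int}\mathcal X$ and $\Sigma_j$ with $\|x_j-\bar m\|_{\Sigma^{-1}}\le c/32$ and $\Sigma\preceq\Sigma_j\preceq4\Sigma$.
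4. In each of the next $h$ rounds, the PS sends $x_j$ to the cohort. Each member puts each working record in a batch independently with probability $q$, and uploads
$$\frac1Q\sum_{a\in\text{batch}}\big(\nabla f_a(x_j)-\lambda_a\big)+\mathcal N(0,\sigma^2I).$$
5. Let $y_j$ be the average of these $B$ uploads. The PS computes
$$v_j=\lambda_0+y_j+\nabla R(x_j),\qquad\omega_j=\frac{\tau}{\tau+\|v_j\|_{\Sigma_j}},$$
$$\pi_{j+1}(x)\propto\pi_j(x)\exp\Big(\frac{\eta\omega_j}\tau\,\varphi(\langle v_j,x_j-x\rangle)\Big).$$
6. The PS adds $\frac1{2J}\sum_j\omega_jy_j$ to $\lambda_0$. Each record is updated by
$$\lambda_a\leftarrow\operatorname{Proj}_{\|\cdot\|\le1}\Big[\lambda_a+\frac1{2\mu}\sum_{\text{uses of }a}\omega_j\big(\nabla f_a(x_j)-\lambda_a\big)\Big].\tag{3}$$
The sum is over the batches of this phase that contained $a$, and $j$ is the stage of the batch.
7. Output $\hat x=\sum_j\omega_jx_j/\sum_j\omega_j$, computed from the last phase.

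A client that has already uploaded $\lfloor2pT\rfloor$ times sends zero thereafter. A client performs (3) at its next participation in a later phase, when it receives the relevant weights. Inactive clients therefore do nothing. A participation costs $Q$ subgradients in expectation and one uploaded vector.

The densities $\pi_j$ are log-concave because $\varphi$ is concave. Step 3 can thus be implemented by log-concave sampling [15].

### B. Total Privacy Loss Analysis

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-DP with
$$\sigma=\frac{4\sqrt{2\ln(5pT/\delta)}}{Q\epsilon_0},\qquad\epsilon_0=\min\Big\{\frac12,\ \frac{\epsilon}{8q\sqrt{pT\ln(2/\delta)}}\Big\}.\tag{4}$$
Moreover,
$$\sigma\le\frac{C\Lambda^2}\epsilon\Big(\frac1Q+\frac{\sqrt{pT}}m\Big).\tag{5}$$

*Proof:* See Appendix A.

## IV. Convergence Analysis

**Theorem 2.** Suppose that Assumptions 1–2 and (1) hold. Let $\chi=1$ if $pTQ<54\Lambda^2m$, and $\chi=0$ otherwise. With probability at least $1-\beta$,
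$$F(\hat x)-F^\star\le C\Lambda^4GD\left[\frac{\chi}{\sqrt{KTQ}}+\frac{\sqrt d}{KT}+\frac{\sqrt d}{\epsilon m\sqrt N}+\frac{\sqrt d}{\epsilon Q\sqrt{KT}}\right].\tag{6}$$

Suppose instead that the records are independent, with those of client $i$ drawn from an arbitrary law $\mathcal P_i$. Then (6) holds for the excess of the population objective $\frac1N\sum_i\mathbb E_{\mathcal P_i}f+R$, after adding $1/\sqrt{Nm}+d/(Nm)$ inside the bracket.

*Proof:* See Appendix B.

**Corollary 1.** Suppose that
$$pT\ge C\Lambda^4(1+Kd/N)+\epsilon m/\sqrt N\qquad\text{and}\qquad Q\ge m/\sqrt{pT}.$$
Then, with probability at least $1-\beta$, the empirical error is $O(\Lambda^4GD\alpha_\star)$. If $d\le N$, the population error is $O(\Lambda^4GD(1/\sqrt{Nm}+\alpha_\star))$.

*Proof:* The hypotheses give (1) and $\chi=0$. They make the second and fourth terms of (6) at most $\alpha_\star$. If $d\le N$, then also $d/(Nm)\le\alpha_\star$. ∎

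**Remark 1 (Impact of local computation).** Since $K=Np$, the first term of (6) is $1/\sqrt N$ times the rate $1/\sqrt{pTQ}$ of [1]. The second term is smaller than the $1/(pT)$ terms of [1] when $d<N^2$. No term in the bracket grows with $Q$.

**Remark 2 (Impact of DP).** The noise calibrated in [1] has power proportional to $Q^2/(Q-1)^2$, whereas its convergence constant uses $1/(Q-1)^2$. With the calibrated value and a fixed total budget, the privacy part of that bound grows with $Q$ and has no factor $1/\sqrt N$. In (6), the privacy cost decreases to the optimal value $\alpha_\star$ as $Q$ grows. Our proofs use no lemma from [1].

**Remark 3 (Impact of PCP).** The bracket in (6) depends on $K$ and $T$ only through $KT$. Doubling the cohort therefore halves the number of rounds, as long as (1) holds. If $N\ge\max\{Kd,\epsilon^2m^2\}$, then Corollary 1 needs only polylogarithmically many participations per client and passes over the data.

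## V. Lower Bounds

A *protocol with $b$ query points* works as follows. In each participation, a client receives a message and evaluates values and subgradients of all its losses at up to $b$ adaptively chosen points of $\mathcal X$. It then uploads a message. Memory, computation and message lengths are unrestricted. Clients communicate only with the PS, and inactive clients make no queries. Algorithm 1 has $b=1$.

**Theorem 3.** Let $\mathcal X$ be a cube of diameter $D$, let $R=0$, and suppose that Assumption 2 holds. For every protocol, the worst-case expected empirical error satisfies the following bounds.

(a) If $1\le pTb\le d/9$ and $d\le8KTb$, it is at least
$$\frac{GD\sqrt d}{96\,KTb}.$$

(b) If $pT\ge1$ and $C(pT)^3\ln(24KTb)\le d\le N$, it is at least
$$\frac{c_0GD\sqrt d}{N(pT)^2\sqrt{\ln(24KTb)}}.$$

(c) If the protocol is $(\epsilon,\delta)$-DP, with $\epsilon\le1$, $\delta\le\epsilon^2/d$ and $d\ge2^{12}$, it is at least
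$$\frac{GD}{16}\min\{1,\alpha_\star/8\}.$$

*Proof:* See Appendix D.

Part (c) is a version of the lower bound of [2], proved here for arbitrary interaction.

**Remark 4 (Optimality).** Take $Q=m$, and suppose that (1) holds, $pT\le d/9$, $\alpha_\star\le1$, and the conditions of (c) hold. Theorems 2 and 3 then show that the minimax error for $b=1$ is
$$\tilde\Theta\Big(GD\sqrt d\,\Big[\frac1{KT}+\frac1{\epsilon m\sqrt N}\Big]\Big).$$

Now let $Kd\le N$ and allow polynomially many query points. By (b), error $\tilde O(GD\alpha_\star)$ requires
$$pT\ge\tilde\Omega\big(\min\{(\epsilon m/\sqrt N)^{1/2},\ d^{1/3}\}\big).$$
Thus, unless $d$ is itself polylogarithmic, polylogarithmic participation is possible exactly when $\epsilon m\le\tilde O(\sqrt N)$.

## VI. Conclusion

We improved the $O(1/\sqrt{pTQ})$ rate for private non-smooth FL to (6). With one query point per participation, the resulting tradeoff between accuracy and participation is optimal up to logarithms in the range of Remark 4.

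The result has limits. It requires (1), so it does not cover runs shorter than about $d$ rounds. The PS must sample log-concave densities, the constants are large, and we report no experiments. We have not shown that the last term of (6) is necessary. For $b\gg1$, a gap of order $\min\{b,pT\}$ remains in the participation term.

## Appendix A: Proof of Theorem 1

Fix the cohorts, the working sets, and the sampling decisions for all records except the replaced record $a$. If $a$ is not a working record, nothing changes. Otherwise only the uploads of its owner can have different conditional laws, and at most $2pT$ of them depend on the data.

Condition on the view so far. The contribution of the other records is then known. The projection in (3) ensures that $a$ contributes a vector of norm at most $2/Q$, and it does so with a fresh probability $q$.

The two conditional laws are therefore
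$$\mathsf P=(1-q)\mathsf N+q\mathsf M,\qquad\mathsf P'=(1-q)\mathsf N+q\mathsf M'.$$
Here $\mathsf N$ is Gaussian. The laws $\mathsf M,\mathsf M'$ are mixtures, over the hidden history of $a$, of shifts of $\mathsf N$ by at most $2/Q$.

Put $\delta_0=\delta/(4pT)$. By (F3), on every event,
$$\mathsf M\le e^{\epsilon_0}\min\{\mathsf N,\mathsf M'\}+\delta_0\le\mathsf M'+(e^{\epsilon_0}-1)\mathsf P'+\delta_0.$$
Hence $\mathsf P\le e^{2q\epsilon_0}\mathsf P'+q\delta_0$, and the same holds with the roles exchanged. This is the usual subsampling argument [18].

Apply (F4) with $k\le2pT$, $\delta'=\delta/2$ and $\epsilon_1=2q\epsilon_0\le\epsilon/(4\sqrt{pT\ln(2/\delta)})$. The resulting parameters are at most $\epsilon/2+\epsilon^2/(4\ln(2/\delta))\le\epsilon$ and $\delta$. Averaging over the fixed choices preserves closeness.

Finally, (4) gives $\sigma\le C(\sqrt\Lambda/Q+\Lambda\sqrt{pT}/(\epsilon n))$. Also,
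$$\frac1n\le\frac1m+\frac{108\chi\Lambda^2}{pTQ}.\tag{7}$$
Together with $pT\ge54\Lambda^2$, this gives (5). ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries

The probability that some client is selected more than $2pT$ times is at most $Ne^{-pT/3}\le Ne^{-\Lambda}$. We analyze the algorithm without the upload cap and add this probability at the end.

Let $\hat F=\frac1{Nn}\sum_af_a+R$ be the objective on the working records. Let $x^\star$ minimize it, and put $\hat F^\star=\hat F(x^\star)$ and $e(u)=\hat F(u)-\hat F^\star$.

We maintain the following invariant at the start of phase $k$. There are affine functions $\ell_a$, with slopes $\lambda_a$, such that:

- **(I1)** $r_a:=f_a-\ell_a$ takes values in $[0,2]$ on $\mathcal X$.
- **(I2)** The lower model $H=R+\frac1{Nn}\sum_a\ell_a$ satisfies $\hat F^\star-H(u)\le w_k+e(u)$ on $\mathcal X$.
- **(I3)** The error $\nu=\lambda_0-\frac1{Nn}\sum_a\lambda_a$ satisfies $\|\nu\|\le3(k-1)\sigma/\sqrt B$.

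For $k=1$, take $\ell_a\equiv\min_{\mathcal X}f_a$. Then $\hat F^\star-H\le\hat F-H\le1\le w_1$, so the invariant holds.

Fix a phase that starts with the invariant, and condition on the preceding history. Write $w=w_k$. Write $\operatorname{avg}$ for the average over $j\le J$, and put $\bar\omega=\operatorname{avg}\omega_j$. By (I1) and (I2), the mean residual $\bar r=\hat F-H$ satisfies
$$0\le\bar r(u)\le w+2e(u).\tag{8}$$

Let $\mathcal U_j$ be the multiset of records used in stage $j$. Let $t_{a,j}(u)=f_a(x_j)+\langle\nabla f_a(x_j),u-x_j\rangle$. Define
$$H_j=H+\frac1{BQ}\sum_{a\in\mathcal U_j}(t_{a,j}-\ell_a),\qquad\hat r_j=\frac1{BQ}\sum_{a\in\mathcal U_j}r_a.$$
Let $\xi_j\sim\mathcal N(0,\sigma^2I/B)$ be the noise in $y_j$. By construction,
$$H_j\le H+\hat r_j\ \text{ with equality at }x_j,\qquad v_j-\nu-\xi_j\in\partial H_j(x_j).\tag{9}$$

### B. Sketch of the Proof

We show that each phase improves the lower model by a constant factor. This requires control of the record counts, the noise, the sampling error and the cuts. The lemmas below are proved in Appendix C.

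**Lemma 1.** Except with probability $(Nn+1)e^{-\Lambda}$, every record is used at most $2\mu$ times in the phase, and
$$\sup_{\|z\|\le1}\operatorname{avg}|\langle\xi_j,z\rangle|\le\frac{6\sigma}{\sqrt B},\qquad\operatorname{avg}|\langle\xi_j,x_j-x_0\rangle|\le\frac{3\sigma}{\sqrt B}.$$

Since $Nn\mu=JBQ$, this event, (I3) and (2) give, for all $u\in\mathcal X$,
$$\operatorname{avg}\hat r_j(u)\le2\bar r(u),\qquad\operatorname{avg}|\langle\nu+\xi_j,x_j-u\rangle|\le\frac{12P\sigma}{\sqrt B}\le\frac{cw}2.\tag{10}$$

**Lemma 2.** On the event of Lemma 1, for all $u\in\mathcal X$,
$$\operatorname{avg}\omega_j\varphi(\langle v_j,x_j-u\rangle)\le cw-6w(1-\bar\omega).$$

The weights depend on the sampled records. The next lemma shows that this creates little bias, and it is the source of the term $\sqrt d/(KT)$.

**Lemma 3.** Except with probability $(J+1)e^{-\Lambda}$,
$$\operatorname{avg}\omega_j\hat r_j(x_j)\ge(1-c)\operatorname{avg}\omega_j\bar r(x_j)-cw.$$

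**Lemma 4.** Let $F^\circ$ be either $F$ or the population objective. Except with probability $2e^{-\Lambda}$, for all $x\in\mathcal X$,
$$F^\circ(x)-\min_{\mathcal X}F^\circ\le2e(x)+C\Big(\sqrt{\frac\Lambda{Nn}}+\frac{d\Lambda}{Nn}\Big).$$

### C. Completing the Proof of Theorem 2

Assume the events of Lemmas 1 and 3. Put
$$E=\operatorname{avg}\omega_je(x_j),\qquad U(u)=\operatorname{avg}\omega_j\big(\hat F^\star-H_j(u)\big).$$

The function $\varphi$ is increasing, $2$-Lipschitz and superadditive. By (9), (10) and Lemma 2,
$$\operatorname{avg}\omega_j\big[\varphi(H_j(x_j)-\hat F^\star)+\varphi(\hat F^\star-H_j(u))\big]\le2cw-6w(1-\bar\omega).\tag{11}$$
We bound the two terms on the left from below, using $\varphi(z)=(1-c)z-2cz_-$.

*The first term.* By (9),
$$H_j(x_j)-\hat F^\star=\hat r_j(x_j)-\bar r(x_j)+e(x_j).$$
By (8), its negative part is at most $w+e(x_j)$. By Lemma 3 and (8), its $\omega$-weighted average is at least $(1-2c)E-2cw$. The first term in (11) is therefore at least $(1-5c)E-4cw$.

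*The second term.* By (9), $(H_j(u)-\hat F^\star)_+\le e(u)+\hat r_j(u)$. By (8) and (10),
$$\operatorname{avg}(H_j(u)-\hat F^\star)_+\le2w+5e(u).\tag{12}$$
The second term in (11) is therefore at least $(1-c)U(u)-4cw-10ce(u)$.

Combining these bounds gives, for all $u\in\mathcal X$,
$$(1-c)U(u)+(1-5c)E+6w(1-\bar\omega)\le10c\,(w+e(u)).\tag{13}$$

*Primal accuracy.* At $u=x^\star$, (12) gives $U(x^\star)\ge-2w$. Then (13) gives $0.9E+6w(1-\bar\omega)\le2.2w$. Hence $\bar\omega\ge1/2$ and $E\le2.5w$. By convexity,
$$e\Big(\frac{\sum_j\omega_jx_j}{\sum_j\omega_j}\Big)\le\frac E{\bar\omega}\le5w.\tag{14}$$

*Dual progress.* Define
$$\ell_a^+=\ell_a+\frac1{2\mu}\sum_{\text{uses of }a}\omega_j(t_{a,j}-\ell_a).$$
There are at most $2\mu$ uses, so this is a convex combination of $\ell_a$ and tangents of $f_a$. Thus (I1) persists, and the projection in (3) is inactive.

Averaging over $a$ gives $H^+=H+\frac12\operatorname{avg}\omega_j(H_j-H)$. By (13), $U(u)\le(w+e(u))/4$. Consequently,
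$$\hat F^\star-H^+(u)=\Big(1-\frac{\bar\omega}2\Big)\big(\hat F^\star-H(u)\big)+\frac{U(u)}2\le\frac78\big(w+e(u)\big).$$
This proves (I2) for the next phase. Also, $\nu$ changes by $\frac12\operatorname{avg}\omega_j\xi_j$, whose norm is at most $3\sigma/\sqrt B$. This proves (I3).

*Final bound.* We have $(7/8)^{P-1}\le e^{-\Lambda}\le1/(KT)\le w_\star$, so $w_P=w_\star$. Since $B\ge KT/(2PJ)$, (14) gives
$$e(\hat x)\le5w_\star\le C\Big(\frac{\Lambda^3\sqrt d}{KT}+\Lambda^2\sigma\sqrt{\frac d{KT}}\Big).$$

Insert (5). If $\chi=0$, then $\hat F=F$ and (6) follows. Otherwise apply Lemma 4 and (7). The additional term $d/(KTQ)$ is at most $\sqrt d/(\epsilon Q\sqrt{KT})$, because $d\le T$. Lemma 4 and (7) give the population statement in the same way.

The total failure probability is at most
$$\big(P(Nn+J+2)+N+2\big)e^{-\Lambda}\le7KTQe^{-\Lambda}\le\beta.\qquad\blacksquare$$

## Appendix C: Proofs of the Lemmas

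### A. Proof of Lemma 1

The number of uses of a record is binomial with mean $\mu\ge3\Lambda$. It exceeds $2\mu$ with probability at most $e^{-\Lambda}$.

For any predictable vectors $z_j$ of norm at most $1$, the conditional expectation of $\exp(\sqrt B|\langle\xi_j,z_j\rangle|/\sigma)$ is at most $2e^{1/2}<e^{1.2}$. Hence
$$\Pr\big(\operatorname{avg}|\langle\xi_j,z_j\rangle|>3\sigma/\sqrt B\big)\le e^{-1.8J}.$$
Apply this to $z_j=x_j-x_0$ and to each point of a $1/2$-net of the unit sphere, of size at most $5^d$. Passing from the net to the ball costs a factor $2$. Finally, $6^de^{-1.8J}\le e^{-\Lambda}$. ∎

### B. Proof of Lemma 2

Put $Z_j(x)=\langle v_j,x_j-x\rangle$. We first bound the normalizing constant of one update. The case $v_j=0$ is trivial.

Let $s$ be the standard deviation of $Z_j$ under $\pi_j$. Then $Z_j/s=Y+y_0$, where $Y$ is as in (F1) and $|y_0|\le c/32$. Also, $s\le\|v_j\|_{\Sigma_j}\le2s$. Therefore $\theta:=\eta\omega_js/\tau$ lies in $[\eta(1-\omega_j)/2,\ \eta]$.

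By (F1), $\mathbb E\varphi(Y)\le-c/4$ and $\mathbb E[Y^2e^{|Y|/2}]\le16e$. The inequality $e^z\le1+z+z^2e^{z_+}/2$ now gives
$$\ln\mathbb Ee^{\theta\varphi(Y+y_0)}\le\frac{\theta c}{16}-\frac{\theta c}4+25\theta^2\le-\frac{\theta c}8\le-\frac{\eta c}{16}(1-\omega_j).$$

The function $\Phi=\frac\eta\tau\sum_j\omega_j\varphi(Z_j)$ is concave. Multiplying the normalizing constants gives
$$\int e^\Phi\,d\pi_1\le e^{-A},\qquad A=\frac{\eta cJ}{16}(1-\bar\omega).$$

We next bound $\Phi$ from below. On the event of Lemma 1, $|\mathcal U_j|\le2JBQ$ and $\|\nu+\xi_j\|\le J\tau$. Also, $\langle\nabla R(x_j),x_j-x\rangle\ge-2G_R$. Hence $Z_j\ge-V$ on $\mathcal X$, where $V=2G_R+5J+J\tau$.

Set $\gamma=\tau/(JV)\le1/2$. Then $\gamma\inf\Phi\ge-1$. Since $\tau\ge1/(KT)$ and $J\le T$, we also have $1/\gamma\le(2G_R+6)(KT)^3\le e^{3\Lambda}$.

The density of $\pi_1$ is at least $e^{-d/2}/\operatorname{vol}(\mathcal X)$. Integrating only over $(1-\gamma)u+\gamma\mathcal X$ and using concavity gives
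$$(1-\gamma)\Phi(u)\le d/2+3d\Lambda+1-A\le4d\Lambda-A.$$
Thus $\Phi(u)\le8d\Lambda-A$. Multiply by $\tau/(\eta J)$ and use the definitions of $\tau$ and $J$. ∎

### C. Proof of Lemma 3

Condition on the history before stage $j$. Write $r=\bar r(x_j)$, $\hat r=\hat r_j(x_j)$ and
$$X_j=\omega_j\big(\hat r-(1-c)r\big).$$

*Step 1: $\mathbb EX_j\ge0$.* Fix a round $t$ of the stage and a working record $a$ of client $i$. Let $i^\circ=i$ if $i\in\mathcal S_t$. Otherwise let $i^\circ$ be a uniformly random member of $\mathcal S_t$.

Let $\omega^\circ$ be the weight obtained by emptying the batch of $i^\circ$ in round $t$, while keeping its Gaussian noise. Restoring that batch gives $\omega_j$.

Alternatively, fill the empty position with client $i$ and a fresh batch conditioned to contain $a$. Call the resulting weight $\omega'$. The new cohort is uniform among those containing $i$. Thus $\omega'$ has the law of $\omega_j$ conditioned on $a$ being used in round $t$.

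By (F2), $\Sigma_j\preceq4I/d$. A batch of size $k$ therefore changes $\|v_j\|_{\Sigma_j}$ by at most $4k/(QB\sqrt d)$. Both batch sizes are independent of $\omega^\circ$, and their means are $Q$ and at most $2Q$. With $\kappa=4/(\tau B\sqrt d)\le c/3$, it follows that
$$\mathbb E\omega_j\le(1+\kappa)\mathbb E\omega^\circ,\qquad\mathbb E\omega'\ge(1-2\kappa)\mathbb E\omega^\circ\ge(1-c)\mathbb E\omega_j.$$

Each record is used in each round with probability $pq$. Summing over $t$ and $a$ gives $\mathbb E[\omega_j\hat r]\ge(1-c)r\,\mathbb E\omega_j$.

*Step 2: concentration within a stage.* The variable $\hat r$ averages $B$ non-negative terms $W=Q^{-1}\sum_{a\in\text{batch}}r_a(x_j)$. By (I1), each has $\mathbb EW=r$ and $\mathbb EW^2\le4r$. Different rounds are independent, and terms in one round have non-positive covariances. Hence $\operatorname{Var}\hat r\le4r/B$.

For $\theta\ge0$, Maclaurin's inequality bounds the expected product of $e^{-\theta W}$ over a cohort by $(\mathbb Ee^{-\theta W})^K$. Also, $\mathbb Ee^{-\theta W}\le e^{-\theta r+2\theta^2r}$. Taking $\theta=c/4$ gives
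$$\Pr\big(\hat r<(1-c)r\big)\le e^{-Bc^2r/8}.$$

*Step 3: summing over stages.* Put $M=8\Lambda/(c^2B)$. If $r\ge M$, Step 2 shows that $X_j\ge0$ except with probability $e^{-\Lambda}$.

Let $X_j'=X_j\mathbf 1\{r<M\}$. Conditionally on the past,
$$X_j'\ge-M,\qquad\mathbb EX_j'\ge0,\qquad\mathbb E(X_j')^2\le4M/B+c^2M^2\le M^2.$$
Thus $\mathbb Ee^{-\theta X_j'}\le e^{\theta^2M^2}$ for $0\le\theta\le1/M$. Choose $\theta=\sqrt{\Lambda/J}/M$. Except with probability $e^{-\Lambda}$,
$$\operatorname{avg}X_j'\ge-2M\sqrt{\Lambda/J}\ge-2M/\sqrt d\ge-cw.$$
A union bound completes the proof. ∎

### D. Proof of Lemma 4

Let $x^\circ$ minimize $F^\circ$. First-order optimality and the interchange of subdifferentials and expectations [19] give selections $g_i(\zeta)\in\partial f(x^\circ;\zeta)$ with the following property. Their overall mean $g$ satisfies, on $\mathcal X$,
$$A(x):=\langle g,x-x^\circ\rangle+R(x)-R(x^\circ)\ge0.$$

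The residuals $f(x;\zeta)-f(x^\circ;\zeta)-\langle g_i(\zeta),x-x^\circ\rangle$ lie in $[0,2]$ and are $2$-Lipschitz. Let $\rho(x)$ be their mean. Let $\hat\rho(x)$ and $\hat g$ be the corresponding averages over the working records. Then
$$F^\circ(x)-F^\circ(x^\circ)=\rho(x)+A(x),$$
$$\hat F(x)-\hat F(x^\circ)=\hat\rho(x)+A(x)+\langle\hat g-g,x-x^\circ\rangle.$$

Chernoff's bound gives $\Pr(\rho(x)>2\hat\rho(x)+t)\le e^{-Nnt/16}$. Take $t=32d\Lambda/(Nn)$ and a $1/(Nn)$-net of $\mathcal X$, of size at most $(3Nn)^d\le e^{d\Lambda}$. Except with probability $e^{-\Lambda}$, this gives $\rho\le2\hat\rho+Cd\Lambda/(Nn)$ throughout $\mathcal X$.

The bounded-differences inequality gives $\|\hat g-g\|\le C\sqrt{\Lambda/(Nn)}$, except with probability $e^{-\Lambda}$. Both estimates come from exponential moments of convex functions of sums. They therefore also hold for sampling without replacement, by Hoeffding's comparison theorem [20, Theorem 4] applied client by client.

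Combining these estimates with the two identities proves the lemma. ∎

## Appendix D: Proof of Theorem 3

Let $\mathcal X=[-\varrho,\varrho]^d$, with $\varrho=D/(2\sqrt d)$. In (a) and (b), all records of a client are identical, and unmentioned clients have zero loss. Each instance is random, so a bound on the average error gives a bound on the worst case.

### A. Proof of (a)

The construction uses hidden signs, as in [21]. Put $L=\lceil8pTb\rceil$ and $M=\lfloor d/L\rfloor$. The hypotheses give $1\le M\le N$.

Give $M$ clients disjoint blocks of $L$ coordinates, with independent uniform signs $s_l$. Such a client has loss $G\max_{l\in\text{block}}(-s_lx_l)$, whose minimum is $-G\varrho$.

To answer a query, scan the block in decreasing order of $|x_l|$, breaking ties by index. Expose the signs until one satisfies $s_lx_l\le0$, or until the block is exhausted. The exposed signs determine the value and the subgradient of the maximizing piece of smallest index.

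Each newly exposed sign stops the scan with probability at least $1/2$. The expected number of signs ever exposed in a block is therefore at most $2pTb\le L/4$. With probability at least $3/4$, some sign remains hidden. In that case the client's loss at the output is non-negative with conditional probability at least $1/2$.

The expected error is thus at least
$$\frac38\cdot\frac MN\,G\varrho\ge\frac{GD\sqrt d}{96KTb}.\qquad\blacksquare$$

### B. Proof of (b)

We use hidden chains, as in [7]. Put
$$L=\lceil2pT\rceil,\quad\kappa=\frac1{8L},\quad d_0=\lceil2\kappa^{-2}\ln(24KTb)\rceil,\quad M=\Big\lfloor\frac d{Ld_0}\Big\rfloor.$$
The hypotheses give $M\ge1$ and $ML\le N$.

Form $M$ chains, each with $L$ disjoint blocks of $d_0$ coordinates. Block $l$ of a chain has a uniform sign vector $s_l$. Put $\psi_l(x)=\langle s_l,x_{\text{block }l}\rangle/(\varrho d_0)$ and $\psi_0=1$. Each link is held by a separate client, whose loss is
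$$G\varrho\sqrt{d_0/2}\,\big(\psi_{l-1}(x)-\psi_l(x)-3\kappa\big)_+.$$
These losses are convex and $G$-Lipschitz. They all vanish when each block of $x$ equals $\varrho s_l$.

Give each chain a counter $k$, initially zero. Increase it by one after any round in which the holder of link $k+1$ participates. The counter depends only on the cohorts. It reaches $L$ with probability at most $pT/L\le1/2$.

Consider a simulated run in which the holders of links $l\ge k+2$ receive the value and subgradient zero. By induction on rounds, their queries are independent of $s_{l-1}$ and $s_l$, given the cohorts. Likewise, the output is independent of $s_L$ in every unfinished chain.

For $x$ independent of $s_l$, Hoeffding's inequality gives $\Pr(|\psi_l(x)|>\kappa)\le2e^{-d_0\kappa^2/2}$. There are at most $3KTb$ relevant pairs of a point and a block. With probability at least $3/4$, all of them satisfy $|\psi_l|\le\kappa$. On this event the zero answers are correct, so the simulated and actual runs coincide.

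In an unfinished chain, the positive parts at the output then sum to at least $1-\kappa-3\kappa L\ge1/2$. This happens with probability at least $1/4$ for each chain. The expected error is at least
$$\frac M{8N}\,G\varrho\sqrt{d_0/2}\ge\frac{c_0GD\sqrt d}{N(pT)^2\sqrt{\ln(24KTb)}}.\qquad\blacksquare$$

### C. Proof of (c)

We use a fingerprinting argument [22]. Put
$$y=\frac{\sqrt d}{8\epsilon\sqrt N},\qquad m_0=\min\{m,\lceil y\rceil\},\qquad\gamma=\min\{1,y/m_0\}.$$

Draw $\theta$ uniformly from $[-\gamma,\gamma]^d$. Give each client $m_0$ independent records in $\{\pm1\}^d$, with independent coordinates and mean $\theta$. Its other records are zero. The loss is $-G\langle\zeta,x\rangle/\sqrt d$.

Let $u=2\hat x/D$, so that $\|u\|\le1$. Let $\bar\zeta$ be the mean of the non-zero records. The error equals
$$\frac{GDm_0}{2m\sqrt d}\Big(\frac{\|\bar\zeta\|_1}{\sqrt d}-\langle u,\bar\zeta\rangle\Big).\tag{15}$$

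Fix $\theta$, and let $\Pi$ be the view of the PS, including the cohorts and its own randomness. Put
$$S_i=\sum_{l\le m_0}(\zeta_{il}-\theta),\qquad M_i(\Pi)=\mathbb E[S_i\mid\Pi],\qquad I_i=\mathbb E\|M_i\|^2.$$
Then $I_i=\sum_l\mathbb E\langle\zeta_{il}-\theta,M_i(\Pi)\rangle$.

Replace $\Pi$ in one summand by the view obtained after resampling $\zeta_{il}$. The resulting variable has mean zero and second moment at most $I_i$. Both variables are bounded in absolute value by $4m_0d$. Applying DP to their positive and negative parts gives
$$I_i\le2\epsilon m_0\sqrt{I_i}+8\delta m_0^2d.$$
Since $\delta\le\epsilon^2/d$, it follows that $\sqrt{I_i}\le4\epsilon m_0$.

The likelihood of $\Pi$ factors over clients, so the $S_i$ remain independent given $\Pi$. Thus $\mathbb E\langle M_i,M_{i'}\rangle=\mathbb E\langle S_i,S_{i'}\rangle=0$ for $i\ne i'$. With $S=\sum_iS_i$, we obtain
$$\mathbb E\big\|\mathbb E[S\mid\Pi]\big\|\le4\epsilon m_0\sqrt N.\tag{16}$$
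In particular, $\mathbb E\langle u,\bar\zeta-\theta\rangle\le4\epsilon/\sqrt N$.

In coordinate $k$, we have $\partial_{\theta_k}\mathbb E_\theta u_k=\mathbb E_\theta[u_k(S)_k]/(1-\theta_k^2)$. Integration by parts over $\theta$, followed by (16), gives
$$\mathbb E\langle u,\theta\rangle=\sum_k\mathbb E\Big[\frac{\gamma^2-\theta_k^2}{2(1-\theta_k^2)}\,u_k(S)_k\Big]\le2\gamma^2\epsilon m_0\sqrt N\le\frac{\gamma\sqrt d}4.$$

Also, $\mathbb E\|\bar\zeta\|_1\ge\mathbb E\|\theta\|_1=\gamma d/2$. The expectation of the parenthesis in (15) is therefore at least
$$\frac{\gamma\sqrt d}4-\frac{4\epsilon}{\sqrt N}\ge\frac{\gamma\sqrt d}8.$$
The last step uses $d\ge2^{12}$, together with $\gamma\ge1/2$ when $y\ge1$ and $\gamma=y$ when $y<1$. Since $m_0\gamma=\min\{m,y\}$, the claim follows. ∎
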